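# Online Learning to Rank under Session Fraud: How List Length Sets the Price of a Fake User

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading bandits, a learner repeatedly shows $d$ out of $K$ items and observes the first click. Existing robust algorithms pay for every corrupted round, although click fraud is produced by bots that stay for many rounds. We study the problem when users arrive in sessions and an unknown set of sessions, possibly most of them, is fake. We show that, up to logarithmic factors, a fake session of $n$ rounds costs genuine users

$$\varphi(n)=\min\Big\{n,\ \sqrt{n\min\{d,\,K/d\}}\Big\}.$$

With $m$ such sessions among $T$ rounds, the minimax regret is $\tilde\Theta(\sqrt{KT}+m\varphi(n))$. This holds for all $T\ge K$ when $K\ge d^2$, and for $T$ beyond a polynomial threshold otherwise. The price is therefore not monotone in the list length, and it peaks at $d=\sqrt K$. Two algorithms attain the two sides of the peak, and neither knows $m$. The first runs in polynomial time and allows arbitrary unknown session lengths. With $C$ fake sessions of one round each, its corruption term is $\tilde O(C)$, where earlier bounds have $dC$ or $KC$.

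## 1 Introduction

A ranking system learns from the clicks that its own lists receive. The cascade model describes those clicks: a user reads from the top and stops at the first attractive item. The resulting problem, cascading bandits, is well understood when every user is genuine [4, 9, 17].

Bots and paid workers also click. Ghaffari et al. [5] state a regret bound of $O(K\log T/\Delta+KC)$ for $C$ corrupted rounds. They ask whether $KC$ can be lowered to $C$, and they ask for matching lower bounds. Their estimator splits the observations into blocks and limits each block's influence with a median. The blocks are uniformly random, so on binary data the law of the estimate depends only on the numbers of clicks and observations.

Click logs already come in blocks, namely sessions, and a bot's clicks all fall within its own sessions. Limiting the influence of each session might therefore make fraud cost much less than $C$. For ranked lists this is delicate. A session reports on many items and can misstate each by an amount that looks like noise. Fake sessions may also form the majority for long periods.

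**Contributions.** This paper answers the following question: *how much regret can one fake session cause, and how does the answer depend on the length of the list?*

**Algorithm design.** `BidRank` treats items separately. Each item bids for a slot through a tree of claims about its click probability. A claim gains or loses a bounded amount of credit per session, and discredited claims are still tried at random.

`DecodeRank` works with whole lists. It extracts candidate lists from a sample of past sessions and lets each new session test them. It refines its default list by exponential weights, with one clipped score per list and session.

**Theoretical guarantees.** `BidRank` pays $\tilde O(\min\{n,\sqrt{dn}\})$ per fake session and `DecodeRank` pays $\tilde O(\sqrt{Kn/d})$. No algorithm does better than the smaller of the two, up to logarithmic factors.

The two regimes have a simple cause. When $K\ge d^2$, an uninformed list contains about one optimal item at most, and a bot can understate that item by a standard deviation without looking unusual. When $K<d^2$, the list contains about $d^2/K$ optimal items, and understating all of them is conspicuous.

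### 1.1 Related Work

**Table 1.** Guarantees for sessions of length $n$. Earlier rows substitute $C=n$ into the bounds stated by their authors.

| Algorithm | Regret without fraud | Cost of one fake session |
|---|---|---|
| `CascadeUCB-V` [17] | $\tilde O(\sqrt{KT})$ | no guarantee |
| `CascadeRAC` [19] | $\tilde O(dK/\Delta)$ | $\tilde O(dK^2n/\Delta)$ |
| `CascadeCBARBAR` [5, 20] | $\tilde O(d^2K/\Delta)$ | $O(dn)$ |
| `M²UCB-V` [5] | $O(K\log T/\Delta)$ | $O(Kn)$ |
| `BidRank` | $\tilde O(\min\{\sqrt{KT},K/\Delta+K\sqrt n\})$ | $\tilde O(\min\{n,\sqrt{dn}\})$ |
| `DecodeRank` | $\tilde O(\sqrt{KT}+dn^2)$ | $\tilde O(\sqrt{Kn/d})$ |
| Lower bound | $\Omega(\sqrt{KT})$ [17] | $\tilde\Omega(\varphi(n))$ |

**Cascading Bandits.** The model is due to Kveton et al. [9] and Combes et al. [4]. Vial et al. [17] determined its minimax regret up to logarithms. Robust versions appear in [5, 6, 19], all with bounds at least linear in the number of corrupted rounds.

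**Bandits with Adversarial Corruption.** Lykouris et al. [12] introduced the corruption model, along with the idea of diluting corruption by random sampling. For $d=1$, additive bounds were obtained in [7, 21].

**Corrupted Users.** Qiao and Valiant [15] showed that an $\alpha$ fraction of bad batches of size $n$ causes estimation error of order $\alpha/\sqrt n$. Bandits with dishonest participants are studied in [2, 13].

The closest work is by Kwon et al. [10], on contextual bandits with $S$ contexts, $A$ actions and a fraction $\alpha<1/3$ of adversarial users. They show that finding an $\epsilon$-optimal policy takes between roughly $\min\{S,A\}\alpha^2/\epsilon^2$ and $\min\{S,A\}\alpha/\epsilon^2$ interactions per user. Our lower bound adapts their mimicking adversary to cascades. Our upper bounds concern regret, match the lower bound, and need no honest majority.

The algorithms borrow several ideas:

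- hypotheses that bid against a budget [14];
- randomized thresholds for test martingales [16];
- list decoding [3];
- unequal regret allowances [11];
- log-barrier exploration designs [1, 8].

## 2 Problem Setting

### 2.1 Cascading Bandits

There are $K$ items with unknown attraction probabilities $\mu_k\in[0,1]$. The horizon $T$ is known, and $2d\le K\le T$. In round $t$ the learner shows an ordered list $S_t$ of $d$ distinct items. A genuine user finds item $k$ attractive with probability $\mu_k$, independently across items and rounds. The user examines the list in order until the first attractive item and clicks it.

Write

$$G=K/d,\qquad \mu(S)=\sum_{k\in S}\mu_k,\qquad f(S)=\prod_{k\in S}(1-\mu_k).$$

Let $S^*$ hold the $d$ best items, and let $\operatorname{gap}(S)=f(S)-f(S^*)$. Let $\Delta$ be the difference between the $d$-th and $(d+1)$-th largest means.

### 2.2 Adversarial Corruption Model

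Sessions occur one after another and last at most $T$ rounds in total.

**Protocol for session $i$.**

1. The adversary fixes the length $n_i$ and decides whether the session is genuine or fake. It knows $\mu$, the algorithm and the entire past, including the learner's past random draws.
2. The learner is told only that a new session has begun.
3. In each round of a fake session, the adversary sees the list and then reports any one click, or none. Genuine sessions follow the cascade model.

Regret is measured on genuine users:

$$\mathit{Reg}(T)=\mathbb E\sum_{t\text{ genuine}}\operatorname{gap}(S_t).$$

If every $n_i=1$, counting the $C$ fake rounds too adds at most $C$.

The adversary selects the fake rounds before seeing their lists. The protocols written in [5, 19] let it select them afterwards. Under that timing, an unknown budget does not admit an additive linear cost, even for $d=1$ [18].

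**Conventions.** Let $\Lambda=\lceil10^4\ln T\rceil$. The symbols $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ and $\lesssim$ hide absolute constants and fixed powers of $\Lambda$. An event is *rare* if its probability is $O(T^{-20})$. Every quantity that multiplies such a probability below is $\tilde O(T^{10})$, even after summation, so we omit these errors.

## 3 The `BidRank` and `DecodeRank` Algorithms

### 3.1 `BidRank`

**Blocks.** Rounds $2^\ell,\dots,2^{\ell+1}-1$ of a session form a *block* of nominal length $n=2^\ell$. The last block may be cut short. Each nominal length has its own copy of the weights below, with parameter $R=\min\{\sqrt n,\sqrt{T/K}\}$.

**The tree of claims.** Let $J=\lceil2\log_2T\rceil$. Item $k$ has a *node* $h=(k,j,i)$ for each depth $j\le J$ and each $2\le i\le2^j$. Its width, value and checkpoint are

$$\delta_h=2^{-j},\qquad v_h=(i-1)\delta_h,\qquad s_h=\Lambda v_h/\delta_h^2 .$$

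Nodes with $i\in\{2,3\}$ are roots. Any other node has parent $(k,j-1,\lfloor i/2\rfloor)$. A node counts as its own ancestor.

Note that $v_h\ge\delta_h$. The value $v_h$ exceeds the parent's value, taken as $0$ for a root, by $\delta_h$ or $2\delta_h$. Hence, if $g$ is an ancestor of $h$,

$$v_g\le v_h<v_g+2\delta_g,\qquad s_g\le s_h.\tag{1}$$

Each node has a weight $w_h$, initially $T^{10}$.

**Algorithm 1: one block of `BidRank`.**

1. Draw $\xi_k$ uniformly from $[0,1]$ for each item. A node $h$ of item $k$ is *active* if $\xi_k\le w_h$.
2. A node is *live* if all its ancestors are active and have not been dropped in this block. The *bid* $V_k$ is the largest value of a live node of $k$, or $0$ if there is none.
3. In each round, rank the items by bid, breaking ties by index, and display the top $d$. Mark each displayed item independently with probability $q=1/(4\Lambda)$. Put the marked items first, in rank order.
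4. A marked item that is examined yields an *observation*. It is a *score observation* in odd rounds of the block and a *test observation* in even rounds.
5. When an item gets its $s_h$-th test observation of the block, *drop* its active node $h$ if the mean of these observations is below $v_h+\delta_h/4$.
6. At the end, *credit* each item that was displayed in at least half the rounds or is in the top $d$ by final bids. Update the weights by (2).

Suppose an item has $s$ score observations, of which $c$ are clicks. The score of its node $h$ is defined as follows.

- If $h$ was dropped, $Y_h=-\Lambda v_h/\delta_h$.
- If $h$ is active and undropped and the item is credited, $Y_h$ is $c-s(v_h+\frac34\delta_h)$ clipped to $\big[-5\sqrt{\Lambda v_h\min\{s,s_h\}},\ \Lambda\sqrt c\,\big]$. We call such a node *scored*.
- Otherwise $Y_h=0$.

The update is

$$w_h\leftarrow w_h\,e^{Y_h/B_h},\qquad B_h=5\Lambda(v_h/\delta_h+R).\tag{2}$$

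A drop requires $s_h\le n$, and its fine equals $s_h\delta_h=\sqrt{\Lambda v_hs_h}$. So in every block, genuine or fake,

$$Y_h\ge-5\Lambda\min\{v_h/\delta_h,\ \sqrt{nv_h},\ nv_h\}\ge-B_h.\tag{3}$$

### 3.2 `DecodeRank`

Here there are $N$ sessions with a common known length $n$, and $T=Nn$. Put

$$\nu=\lfloor n/(8\Lambda)\rfloor,\quad \rho=\Lambda\sqrt{G/\nu},\quad \beta=\nu\rho,\quad L=\lceil\sqrt\nu\rceil,\quad N_0=\Lambda dL^2.$$

If $\nu<4\Lambda^2G$, the algorithm simply runs `BidRank`. So assume $\rho\le1/2$.

**Passes.** A *pass* shows one set $S$ for $8\Lambda$ rounds, always putting first the items not yet examined in the pass. Let $X_k=1$ if $k$ is clicked at its first examination in the pass, and $X_k=0$ otherwise. Then $|X|=\sum_kX_k\le8\Lambda$ always.

For a genuine user, $X$ is a vector of independent Bernoulli draws on $S$ in which all ones after the first $8\Lambda$ are erased. A session has $\nu$ passes, and leftover rounds repeat the last list.

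An *action* is a fixed list or the action $\star$, which draws a uniformly random list for each pass. We set $\mu(\star)=\sum_k\mu_k/G$.

**Algorithm 2: session $i$ of `DecodeRank`.**

1. *Explore.* Draw $U_i$ uniformly from $[0,1]$. If $U_i\le N_0/i$, play $\star$ throughout, store the *report* $z_k=(G/\nu)\sum_{\text{passes}}X_k$, and skip the other steps. Define $z(S)=\min\{\Lambda,\sum_{k\in S}z_k\}$ and $z(\star)=\min\{\Lambda,\sum_kz_k/G\}$.
2. *Decode.* The *pool* of session $i$ holds the reports of sessions $i'<i$ with $U_{i'}\le N_0/i$. Choose an action $S$ and a group of $32dL$ reports to maximize $y$, the minimum of $z(S)$ over the group. Record $(S,y)$ and set the group aside. Repeat while enough reports remain.
3. *Form offers.* Draw $L$ recorded pairs independently and uniformly. The $j$-th becomes an *offer* to play its action, with bid $y-\rho-\Lambda j/L$ and allowance $\Lambda^2L/j$. Add the default offer defined below, with bid $b+\rho$ and allowance $\Lambda\beta$.
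4. *Follow offers.* Take the offers in decreasing order of bid, with the default first among ties. Leave an offer once the sum of $\text{bid}-|X|$ over its passes exceeds its allowance.

If a step is undefined or the offers run out, play anything.

**The default offer.** An *epoch* is a range of sessions $2^eN_0<i\le2^{e+1}N_0$. Over the pool of its first session, let $\hat z(S)$ be the median of $z(S)$ and $\bar z_k$ the average of $z_k$. Put

$$b=\max_{\text{actions }S}\hat z(S),\qquad \mathcal S=\{\text{lists }S:\hat z(S)\ge b-2\rho\},\qquad u_k=4\bar z_k+1/d .$$

Then $U:=\sum_ku_k\le33\Lambda G$. If $b\ge\Lambda/2$ or $\mathcal S$ is empty, the default plays a fixed maximizer of $\hat z$. Otherwise it runs Algorithm 3.

For a distribution $\pi$ on $\mathcal S$ with item marginals $x_k$, define $\operatorname{cost}_\pi(S)=\sum_{k\in S}u_k/x_k$. Its mean under $\pi$ is at most $U$. Let $\pi^\circ$ maximize $\sum_ku_k\ln x_k$, where $k$ ranges over items that occur in $\mathcal S$. First-order optimality gives $\operatorname{cost}_{\pi^\circ}(S)\le U$ for every $S\in\mathcal S$.

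**Algorithm 3: the default learner.** Keep a distribution $w$ on $\mathcal S$, uniform at the start of the epoch. Let $\gamma=\sqrt{d/N}$ and $\eta=\gamma/(6\Lambda\beta)$. When a session reaches the default offer:

1. Set $W_0=\mathcal S$. While $w(W_\ell)>\gamma$, set $\pi_\ell=w(\cdot\mid W_\ell)$ and $W_{\ell+1}=\{S\in W_\ell:\operatorname{cost}_{\pi_\ell}(S)>2U\}$. At the first level $I$ with $w(W_I)\le\gamma$, set $\pi_I=\pi^\circ$ and $W_{I+1}=\emptyset$.
2. Draw one level $\ell\le I$, with probability $p_\ell$ proportional to $\max\{w(W_\ell),\gamma\}$.
3. In each pass, play $\star$ with probability $\kappa=\rho\gamma/(3p_\ell)$, and otherwise draw a list from $\pi_\ell$. Let $\tilde x_k$ be the resulting item marginals.
4. For $S\in W_\ell\setminus W_{\ell+1}$, clip $\sum_{\text{passes}}\big(\sum_{k\in S}X_k/\tilde x_k-b\big)$ to $[-\Lambda\beta,\ 6\Lambda\beta p_\ell/\gamma]$ and divide by $p_\ell$. Call the result $\hat g(S)$. Set $\hat g(S)=0$ for all other lists.
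5. If $\langle w,\hat g\rangle>\Lambda^2\beta$, replace $\hat g$ by $0$. Update $w(S)\propto w(S)e^{\eta\hat g(S)}$.

Markov's inequality gives $w(W_{\ell+1})\le w(W_\ell)/2$. Hence $I=O(\log T)$ and

$$p_\ell\le\max\{w(W_\ell),\gamma\}\le3p_\ell,\qquad\kappa\le\rho,\qquad\eta|\hat g|\le1.\tag{4}$$

## 4 Theoretical Analysis

**Theorem 1 (minimax regret).** *Let $K\ge4d$. Consider $N$ sessions of length $n$, with $T=Nn$, of which at most $m\le N$ are fake. If $K\ge d^2$ or $T\ge d^2n^4/K$, the minimax regret is*

$$\tilde\Theta\big(\sqrt{KT}+m\,\varphi(n)\big).$$

*One algorithm attains this for all $m$ simultaneously.*

It follows from the next three results.

**Theorem 2.** *For arbitrary unknown session lengths of at most $n_{\max}$, `BidRank` runs in time polynomial in $K$ and $T$ and satisfies*

$$\mathit{Reg}(T)\lesssim\min\Big\{\sqrt{KT},\ \frac K\Delta+K\sqrt{n_{\max}}\Big\}+\mathbb E\sum_{i\text{ fake}}\min\{n_i,\sqrt{dn_i}\}.$$

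**Theorem 3.** *With sessions of length $n$, at most $m$ of them fake, `DecodeRank` satisfies*

$$\mathit{Reg}(T)\lesssim\sqrt{KT}+m\sqrt{Kn/d}+dn^2 .$$

**Theorem 4.** *Consider $N$ sessions of length $n$, and let $1\le m\le N$. For every learner, even one that knows $m$, some instance and some adversary with at most $m$ fake sessions force regret $\Omega(m\varphi(n)/\ln(8m))$.*

*Proof of Theorem 1.* For the upper bound, use Theorem 2 if $K\ge d^2$ or $n\le G$, and Theorem 3 otherwise. In the latter case $dn^2\le\sqrt{KT}$.

For the lower bound, combine Theorem 4 with Theorem 1 of [17]. That theorem gives regret $\Omega(\sqrt{KT})$ without corruption when $K/d$ is an integer at least $4$ and $T\ge K$. For other $K\ge4d$, pad an instance on $d\lfloor K/d\rfloor$ items with items of mean zero. These cannot help, since a learner could replace them by real items at the bottom of the list. ∎

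Theorem 4 is proved in Appendix C. We now reduce the two upper bounds to lemmas, which are proved in Appendices A and B.

### 4.1 Proof of Theorem 2

Fix a nominal length $n$ and an analysis parameter $H\ge1$. Let $M$ be the expected number of fake blocks of this nominal length.

If $\mu(S^*)\le3\Lambda$, let $S^\circ=S^*$. Otherwise let $S^\circ$ be the smallest set of top items with $\mu(S^\circ)\ge2\Lambda$. In both cases $\mu(S^\circ)\le3\Lambda$.

A node $h$ of item $k$ is

- *sound* if $\delta_h\le\mu_k-v_h<2\delta_h$;
- *suspect* if $-\delta_h/2\le v_h-\mu_k\le2\delta_h$ and $v_h\le48H\delta_h$.

At each depth, an item has at most one sound node and at most three suspect nodes. Ancestors of sound nodes are sound.

An item is *exposed* in a round if it is displayed and the means of the higher-ranked items sum to at most $2\Lambda$. In a genuine block of actual length $\tau$, let $e_k$ count the rounds in which $k$ is exposed. With $k$ denoting the item of $h$, define

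$$D=\sum_{h\text{ suspect, dropped}}\frac{v_h}{\delta_h}+\sum_{h\text{ suspect, scored}}\min\Big\{e_k\delta_h,\frac{v_h}{\delta_h}\Big\},$$

$$A_h=\mathbf 1\{w_h<1\}\,\tau\delta_h\,\Pr(e_k\ge\tau/2\mid h\text{ active}).$$

Here the probability is also conditioned on the past, including $\tau$. The quantity $D$ measures the cost of overbidding, and $A_h$ measures the cost of suppressing a correct claim.

**Lemma 1.** $\ \mathbb E\sum_{\text{genuine blocks}}D\lesssim K(H+R)+M\min\{n,\sqrt{dn}\}$.

**Lemma 2.** *For each sound node $h$ of item $k$,*

$$\mathbb E\sum_{\text{genuine blocks}}A_h\lesssim M\big(\min\{n\mu_k,\sqrt{n\mu_k}\}+n\mu_k/R\big)+T^{-2}.$$

**Lemma 3.** *Given the past, the expected regret of a genuine block is*

$$\lesssim\mathbb ED+\sum_{k\in S^\circ}\ \sum_{h\text{ sound node of }k}A_h+\frac\tau H+\frac\tau T.$$

*The term $\tau/H$ can be omitted if $H\ge6/\Delta$.*

By Cauchy–Schwarz, $\sum_{k\in S^\circ}\min\{n\mu_k,\sqrt{n\mu_k}\}\lesssim\min\{n,\sqrt{dn}\}$. So the blocks of nominal length $n$ have regret

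$$\lesssim KH+KR+T/H+M\min\{n,\sqrt{dn}\}+Mn/R .$$

If $R=\sqrt n$, the last term is at most the one before it. Otherwise, use $Mn\le T$, which holds because a session containing such a block has at least $n$ rounds. The last term is then at most $\sqrt{KT}=KR$.

Take $H=\sqrt{T/K}$, or take $H=6/\Delta$ and omit $T/H$. Summing over the $O(\log T)$ nominal lengths proves the bound. There are $O(KT^2)$ nodes, which gives the running time. ∎

### 4.2 Proof of Theorem 3

If $\nu<4\Lambda^2G$, then $n\lesssim\sqrt{Gn}$ and Theorem 2 applies. Otherwise, note that $\beta\lesssim\sqrt{Gn}$.

Let $\operatorname{val}(S)=\min\{\mu(S),\Lambda\}$ and $v^*=\operatorname{val}(S^*)$. A recorded pair $(S,y)$ is *good* if $\operatorname{val}(S)\ge y-\rho$ and $y\ge v^*-\rho$. An epoch is *settled* if its first index is at least $20m$. Let $h_i$ count the genuine sessions before session $i$, and let $F_i$ count the fake reports in its pool.

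**Lemma 4.** *We have $\mathbb EF_i\le N_0m/i$. Outside a rare event, the following hold for all $i>N_0$.*

*(a) If $h_i\ge i/L$, at least a fraction $h_i/(16i)$ of the recorded pairs are good.*

*(b) At most a fraction $8F_i/N_0$ of the recorded pairs have $y>v^*+\rho$.*

*(c) In a settled epoch, $|b-v^*|\le\rho$, and $\hat z(S)\le\operatorname{val}(S)+\rho$ for every action. If also $b<\Lambda/2$, then $\mu(S^*)<\Lambda$, $S^*\in\mathcal S$, and $u_k\ge\mu_k$ for all $k$.*

**Lemma 5.** *In a genuine session, suppose an offer with bid $y'$ and allowance $a$ is followed for $\sigma$ passes. The expected sum of the gaps of these passes is at most*

$$\mathbb E[\sigma]\big((v^*-y')^++1/T\big)+a+2\Lambda .$$

*Leaving an offer made from a good pair is rare.*

**Lemma 6.** *In an epoch where the conclusions of Lemma 4(c) hold, it is rare for a genuine session to leave the default offer. The genuine passes spent on that offer have total expected regret $\lesssim\sqrt{KT}+m\beta$.*

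Exploring sessions cost at most $nN_0(1+\ln T)\lesssim dn^2$. In any other session, the allowances sum to $\lesssim\beta$, and each is at least $2\Lambda$. A pass accounts for at most $16\Lambda$ rounds.

*Unsettled epochs.* Here $i\le40m$. Suppose $h_i\ge i/L$, and let $j^*$ index the first good draw in an unending sequence of draws. Then $\mathbb Ej^*\le16i/h_i$.

If $j^*\le L$, every offer that is followed has bid at least $v^*-2\rho-\Lambda j^*/L$. By Lemma 5, the session costs $\lesssim\beta+\nu j^*/L$. If $j^*>L$, the same bound is trivial. The expected cost is therefore $\lesssim\beta i/h_i$.

This is also trivially true when $1\le h_i<i/L$, because $n\lesssim\beta L$. Different genuine sessions have different $h_i$. So the total is $\lesssim n+m\beta\sum_{h\le T}1/h\lesssim n+m\beta$.

*Settled epochs.* An offer ahead of the default has bid above $b+\rho\ge v^*$, so its pair has $y>v^*+\rho$. By Lemmas 4(b) and 5, such offers cost $\lesssim\beta m/i$ in expectation in session $i$. These terms sum to $\lesssim m\beta$. Lemma 6 covers the remaining passes in each of the $O(\log T)$ epochs. ∎

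**Discussion.**

(i) **Uncorrupted setting.** `BidRank` attains the minimax rate up to logarithms. With one-round sessions it also attains $\tilde O(K/\Delta)$, although with more logarithmic factors than the bound stated in [5].

(ii) **Corrupted setting.** With one-round sessions, Theorem 2 gives $\tilde O(K/\Delta+C)$. Under the timing of Section 2.2, this removes the factor $K$ that [5] asks about, up to logarithms. Longer sessions bring no discount until $n$ passes $\min\{d,K/d\}$. For long sessions, the price rises from $\sqrt n$ at $d=1$ to $K^{1/4}\sqrt n$ at $d=\sqrt K$, and it returns to $\sqrt n$ when $d$ is proportional to $K$.

## 5 Conclusion

We determined the cost of a fake session in cascading bandits, up to logarithmic factors, for all list lengths $d\le K/4$. The guarantees need neither a bound on the amount of fraud nor an honest majority.

Three limitations remain. Sessions may not overlap. The logarithmic factors are large. `DecodeRank` takes exponential time, assumes a common known session length, and has an additive $dn^2$ term. Whether its price $\sqrt{Kn/d}$ can be reached in polynomial time is open.

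## Appendix A. Proofs of Lemmas 1–3

**Regular blocks.** Consider a genuine block. An exposed item is observed with probability at least $q(1-2q\Lambda)=q/2$. Bids never increase within the block, and rounds $2i-1$ and $2i$ use the same bids.

Draw in advance an i.i.d. Bernoulli$(\mu_k)$ sequence for each item, and read its test observations from that sequence. Say that node $h$ *fails* if the first $s_h$ entries have mean below $v_h+\delta_h/4$, and that it *passes* otherwise. The block is *regular* if the following hold.

- **(G1)** Every node with $\mu_k\ge v_h+\delta_h/2$ passes, and every node with $\mu_k\le v_h$ fails.
- **(G2)** For every node $h$, its item is exposed in at most $32\Lambda s_h$ rounds that begin before its $s_h$-th test observation.

By Chernoff bounds, a given node violates (G1) with probability at most $e^{-\Lambda/48}$. For (G2), the number of observations in $16\Lambda s_h$ exposed test rounds dominates a binomial with mean $2s_h$. So a violation has probability at most $e^{-\Lambda/4}$. Irregular blocks are therefore rare, whatever $\xi$ is.

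In a regular block, suppose a node $u$ of item $i$ stops being live. Let $g(u)$ be its shallowest failing ancestor. By (1), $g=g(u)$ has been dropped by then. Its parent, if any, passes and stays live. So (G1) and (1) give

$$-\delta_g/2<v_g-\mu_i\le2\delta_g,\qquad v_u<\mu_i+4\delta_g,\qquad v_u<V_i+4\delta_g\ \text{ at all times}.\tag{5}$$

**Lemma 7.** *In a genuine block, condition on $\xi$ and on all test rounds. Let $h$ be a scored node of item $k$, and omit the subscript $h$. Up to rare events,*

$$\mathbb EY\le-\frac q{64}\min\{e_k\delta,\,v/\delta\}\quad\text{if $h$ is suspect},$$

$$\mathbb E[1-e^{-Y/B}]\ge\frac q{64B}\min\{e_k\delta,\sqrt{e_kv},R\}\quad\text{if $h$ is sound}.$$

*Proof.* The conditioning fixes all bids and credits. Whether $k$ is observed in a score round does not depend on its own outcomes in score rounds. So, given $s$, we have $c\sim\mathrm{Bin}(s,\mu_k)$. Since $\mu_k\le3v$, Bernstein's inequality shows that, except with probability $2e^{-\Lambda/400}$,

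$$-\tfrac18\sqrt{\Lambda sv}\le c-s\mu_k\le\tfrac18\max\{\sqrt{\Lambda sv},\Lambda\}.$$

Let $Y_0$ be the unclipped score. Its mean lies in $[\frac14s\delta,\frac54s\delta]$ for a sound node, and in $[-\frac{11}4s\delta,-\frac14s\delta]$ for a suspect node.

*Case $s\le s_h$.* Here $s\delta\le\sqrt{\Lambda sv}$, so $-3\sqrt{\Lambda sv}\le Y_0\le2\sqrt{\Lambda sv}+\Lambda/8$. If $Y_0>0$, then $c\ge\max\{1,sv\}$. Hence neither clip applies.

A suspect node then has $\mathbb EY\le-s\delta/4$. For a sound node,

$$\mathbb Ee^{-Y_0/B}\le\exp\Big(-\frac{s\delta}{4B}+\frac{s\mu_k}{2B^2}\Big)\le e^{-s\delta/(8B)}\le1-\frac{s\delta}{16B}.$$

*Case $s>s_h$.* Here $|c-s\mu_k|\le s\delta/8$. A suspect node has $Y\le-v/\delta$. A sound node has $Y\ge\sqrt{sv}$, so $1-e^{-Y/B}\ge\min\{\sqrt{sv},R\}/(2B)$.

Thus both claims hold given $s$, with $s$ in place of $e_k$ and $1/16$ in place of $q/64$. Each minimum is a nondecreasing concave function $\psi$ of $s$ with $\psi(0)=0$. Since $s$ dominates $\mathrm{Bin}(\lceil e_k/2\rceil,q/2)$, we get $\mathbb E\psi(s)\ge(q/2)\psi(\lceil e_k/2\rceil)\ge(q/4)\psi(e_k)$. ∎

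**Proof of Lemma 1.** The scores of a node sum to $B_h\ln(w_h^{\rm final}/T^{10})$. By (3), each activation lowers $\ln w_h$ by at most $1$. The expected number of activations while $w_h<1/T$ is at most $1$. So the expected total score is at least $-B_h(11\ln T+2)$. Summed over all suspect nodes, it is at least $-\tilde O(K(H+R))$.

A fake block credits at most $3d$ items, whose click counts $c_k$ sum to at most $n$. It therefore gives the suspect nodes a total score of at most

$$3(J+1)\Lambda\sum_{k\text{ credited}}\sqrt{c_k}\lesssim\min\{n,\sqrt{dn}\}.$$

By Lemma 7, a genuine block gives them an expected total score of at most $-(q/64)\mathbb ED$. Combining the three bounds proves the lemma. ∎

**Proof of Lemma 2.** The type of a block is fixed before $\xi$ is drawn. So the conditional expected change of $1/w_h$ in a block is

$$\min\{1,1/w_h\}\ \mathbb E[e^{-Y/B}-1\mid h\text{ active}].$$

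Put $\lambda=\min\{v/\delta,\sqrt{nv},nv\}$ and $\psi(\tau)=\min\{\tau\delta,\sqrt{\tau v},R\}$. In a fake block, the change is at most $10\Lambda\lambda/B$ by (3).

In a genuine block, $h$ is rarely dropped, and $e_k\ge\tau/2$ implies that $k$ is credited. By Lemma 7, the change is at most $-\frac q{128B}\cdot\frac{\psi(\tau)}{\tau\delta}A_h$.

Since $1/w_h$ starts at $T^{-10}$ and stays positive,

$$\mathbb E\sum_{\text{genuine blocks}}\frac{\psi(\tau)}{\tau\delta}A_h\lesssim M\lambda+T^{-4}.$$

Now $\tau\delta/\psi(\tau)\le\max\{1,\delta\sqrt{n/v},n\delta/R\}\le T$. Using $\delta\le v$, both $\lambda$ and $\lambda\delta\sqrt{n/v}$ are at most $\min\{nv,\sqrt{nv}\}$. Also $\lambda n\delta/R\le nv/R$. Finally, $v\le\mu_k$. ∎

**Proof of Lemma 3.** Assume the block is regular.

*Step 1 (pairs).* A round with $\mu(S_t)>\Lambda$ has gap at most $e^{-\Lambda}$. Consider any other round, in which all displayed items are exposed. Choose an injection $\pi:S^\circ\setminus S_t\to S_t\setminus S^\circ$, and put $\Delta_k=\mu_k-\mu_{\pi(k)}\ge0$. As $f$ is $1$-Lipschitz in each mean,

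$$\operatorname{gap}(S_t)\le\sum_k\Delta_k+e^{-\Lambda}.$$

Pairs with $\Delta_k<12\cdot2^{-J}$ contribute at most $12/T$. Pairs with $\Delta_k<\mu_k/H$ contribute at most $3\Lambda/H$.

Suppose $H\ge6/\Delta$. If $S^\circ=S^*$, pairs of the second kind do not exist. Otherwise they contribute at most half of $\sum_k\Delta_k$, because this sum is at least $\mu(S^\circ)-\mu(S_t)\ge\Lambda$.

Call a remaining pair an *overbid* if $V_{\pi(k)}-\mu_{\pi(k)}\ge\Delta_k/2$. Otherwise $\mu_k-V_{\pi(k)}>\Delta_k/2$, and we call it an *underbid*.

*Step 2 (overbids).* Let $i=\pi(k)$ and $\epsilon=V_i-\mu_i$. Then $\mu_i\le H\Delta_k\le2H\epsilon$, so $V_i\le3H\epsilon$. Let $u$ be a live node of $i$ with value $V_i$.

- If $u$ later stops being live, blame $g=g(u)$. This node is dropped.
- Otherwise blame the shallowest ancestor $g$ of $u$ with $v_g\ge\mu_i$. Item $i$ keeps its bid while other bids can only fall, so it is credited and $g$ is scored.

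In both cases $\epsilon<4\delta_g$, so $v_g\le12H\delta_g$ and $g$ is suspect. Also $g$ fails, so the round begins before its checkpoint is reached. By (G2), $g$ is blamed in at most $\min\{e_i,32\Lambda s_g\}$ rounds, each time for $\Delta_k<8\delta_g$. Overbids therefore cost $\lesssim D$ in total.

*Step 3 (underbids and twin blocks).* Assign to an underbid the dyadic width $\delta$ with

$$3\delta\le\mu_k-V_{\pi(k)}<6\delta .$$

Then $\delta>\Delta_k/12\ge2^{-J}$ and $\mu_k\ge3\delta$. So $k$ has a sound node $h$ of width $\delta$. Its value $v$ satisfies $v\le12H\delta$ and $V_k\le V_{\pi(k)}<v-\delta$.

Sound nodes pass, so some ancestor of $h$ is inactive. Hence the ancestor $\bar h$ of least weight has $w_{\bar h}<1$.

For every sound $h$ with $w_{\bar h}<1$, define its *twin block*. It has the same length, the same test sequences and the same $\xi_i$ for $i\ne k$. Its other randomness is fresh, with $\xi_k$ uniform on $[0,w_{\bar h}]$. The twin has the law of the block conditioned on $\bar h$ being active. We may assume all twins are regular. Then $k$ bids at least $v$ throughout the twin.

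*Step 4 (how long the twin can block $k$).* Let $r\ge1$ count the items of $S_t$ whose bids are at most $v-\delta$. We claim that

$$\#\{\text{twin rounds in which $k$ is not exposed}\}\lesssim\frac D{\delta\min\{r,1/v\}},\tag{6}$$

where $D$ belongs to the actual block.

Let $P$ hold the items bidding above $v-\delta$ in actual round $t$. Then $P\subset S_t$, $|P|=d-r$ and $\mu(P)\le\Lambda$. Call $i\notin P\cup\{k\}$ an *intruder* in a twin round if it bids at least $v$ there, say through node $u$.

In the actual block, $u$ was live initially and is not live at round $t$. Let $g=g(u)$. By (5), and since $\delta\le v\le v_u$,

$$4\delta_g>v_u-v+\delta\ge v_u\delta/v,\qquad\mu_i\le\tfrac32v_u .$$

Thus $v_g\le v_u<4v\delta_g/\delta\le48H\delta_g$. So $g$ is suspect and contributes $v_g/\delta_g$ to $D$.

The node $g$ also fails in the twin. By (G2), it accounts for at most $32\Lambda s_g$ exposed rounds there. So the bids of exposed intruders, summed over all twin rounds, total at most

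$$\sum_g\frac{4v\delta_g}\delta\cdot32\Lambda s_g\lesssim\frac{vD}\delta .$$

Now take a twin round in which $k$ is not exposed.

- Suppose $k$ is not displayed and every displayed intruder is exposed. All $d$ displayed items bid at least $v$, so at least $r$ are intruders. Their bids total at least $rv$.
- Otherwise, take the highest-ranked displayed but unexposed item among $k$ and the intruders. The items above it have means totalling more than $2\Lambda$, and each lies in $P$ or is an exposed intruder. So the exposed intruders have means totalling more than $\Lambda$, and bids totalling at least $1$.

This proves (6).

*Step 5 (counting).* Suppose round $t$ has $x$ underbids of width $\delta$. Sort their items $k$ by increasing mean. The $j$-th has $r\ge j$. Also, fewer than $x/4$ of them have $\mu_k>12\Lambda/x$. So at least $x/2$ have $\min\{r,1/v\}\ge x/(12\Lambda)$.

By (6), either $\tau\delta x\lesssim D$, or each of these items is exposed in at least half the rounds of its twin. Therefore

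$$\tau\delta x\lesssim D+\tau\delta\sum_{k\in S^\circ}\mathbf 1\{w_{\bar h}<1,\ e_k\ge\tau/2\text{ in the twin}\}.$$

The right side does not depend on $t$, and these underbids cost at most $12\delta x$ in round $t$. So the right side also bounds their cost over the whole block.

The term of item $k$ has expectation at most $A_{\bar h}$, since $\delta\le\delta_{\bar h}$. Summing over the $J+1$ widths finishes the proof. ∎

## Appendix B. Proofs of Lemmas 4–6

**Preliminaries.** For a uniformly random list $S$ and numbers $a_k\ge0$, Maclaurin's inequality gives $\mathbb E\prod_{k\in S}a_k\le(\frac1K\sum_ka_k)^d$. So, under any action and before erasure, the number $Z$ of ones in a fixed set of items satisfies

$$\mathbb Ee^{\lambda Z}\le\exp\big((e^\lambda-1)\mathbb EZ\big)\quad\text{for all real }\lambda.$$

The usual Chernoff bounds therefore apply. If $\mu(S)\le2\Lambda$, erasures are rare. If $\mu(S)>2\Lambda$, the event $|X|<\Lambda$ is rare. Up to rare events,

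$$\operatorname{val}(S)\le\mathbb E|X|\le\mu(S).\tag{7}$$

The expected gap of an action is at most $\min\{\mu(S^*)-\mu(S),\ e^{-\mu(S)}\}$. Hence

$$\operatorname{gap}(S)\le v^*-\operatorname{val}(S)+1/T.\tag{8}$$

Indeed, the first bound suffices if $\mu(S^*)\le\Lambda$. Otherwise $v^*=\Lambda$, and either $\operatorname{val}(S)\le\Lambda-1$ or the second bound suffices.

**Proof of Lemma 4.** Genuine reports are i.i.d. For a fixed action, $z(S)>\operatorname{val}(S)+\rho$ has probability at most $e^{-\Lambda/8}$. To see this for a list with $\mu(S)\le\Lambda$, note that its count of ones has mean at most $\nu\Lambda/G$, and the deviation in question is $\Lambda\sqrt{\nu/G}$. The case of $\star$ is the same with $G$ replaced by $1$.

There are at most $2T^d$ actions and $T^d$ sets of $d$ genuine reports. A union bound shows that, outside a rare event:

- **(R1)** For every action, fewer than $d$ genuine reports have $z(S)>\operatorname{val}(S)+\rho$.

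Let $S^\dagger=S^*$ if $\mu(\star)\le2\Lambda$, and $S^\dagger=\star$ otherwise. The lower Chernoff bound gives, outside a rare event:

- **(R2)** Every genuine report has $z(S^\dagger)\ge v^*-\rho$.

Each earlier session joins the pool of session $i$ with probability $N_0/i$, after its type is fixed. This bounds $\mathbb EF_i$. The martingale Chernoff bounds also show that, outside a rare event, the pool has

- size between $N_0/2$ and $2N_0$,
- at least $N_0h_i/(2i)-\Lambda$ genuine reports,
- at most $2N_0m/i+\Lambda$ fake reports.

With $g=32dL$, the number of groups lies between $N_0/(4g)$ and $2N_0/g$.

(a) Put $\theta=h_i/i\ge1/L$. There are at least $N_0\theta/4$ genuine reports. By (R2), each group formed while at least $g$ genuine reports remain has $y\ge v^*-\rho$. These groups contain all but at most $g\le N_0\theta/16$ genuine reports.

By (R1), such a group gives a good pair if it has at least $d$ genuine reports. Groups with fewer hold at most $2dN_0/g\le N_0\theta/16$ genuine reports altogether. So at least $N_0\theta/(8g)$ pairs are good.

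(b) By (R1), a group with $y>v^*+\rho$ has at least $g/2$ fake reports. There are at most $2F_i/g$ such groups.

(c) In a settled epoch, the first pool has $F_i+d<N_0/4$, which is less than half its size. So the medians satisfy $\hat z(S)\le\operatorname{val}(S)+\rho$ and $\hat z(S^\dagger)\ge v^*-\rho$. This gives $|b-v^*|\le\rho$.

If $b<\Lambda/2$, then $\mu(S^*)=v^*<\Lambda$. Hence $S^\dagger=S^*$, and $S^*\in\mathcal S$.

Finally, suppose $\mu_k\ge1/d$. The pool has at least $N_0/4$ genuine reports, whose total click count on $k$ has mean at least $\Lambda$. Apply a Chernoff bound and a union bound over their number. Outside a rare event, their average $z_k$ is at least $\mu_k/2$. They form at least half the pool and all reports are nonnegative, so $\bar z_k\ge\mu_k/4$. ∎

**Proof of Lemma 5.** Two cases are immediate. A fixed action of value $\Lambda$ has gap at most $1/T$. If the offer runs Algorithm 3 and $v^*=\Lambda$, then every gap is at most $1\le v^*-y'$.

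In all other cases, each action used has $\operatorname{val}(S)=\mu(S)\ge\mathbb E|X|$. By (8), its gap is at most $v^*-y'+\mathbb E[y'-|X|]+1/T$. The sum of $y'-|X|$ over the offer's passes never exceeds $a+2\Lambda$. Optional stopping gives the first claim.

Suppose the $j$-th pair is good. By (7), $\mathbb E|X|$ exceeds its bid by at least $\theta=\Lambda j/(2L)$. By Hoeffding's inequality, the shortfall after $s$ passes exceeds $a=\Lambda^2L/j$ with probability at most

$$\exp\Big(-\frac{2(a+s\theta)^2}{64\Lambda^2s}\Big)\le\exp\Big(-\frac{a\theta}{8\Lambda^2}\Big)=e^{-\Lambda/16}.$$

A union bound over $s$ gives the second claim. ∎

**Proof of Lemma 6.**

*Step 1 (the default is kept).* By Lemma 4(c), a maximizer of $\hat z$ has value at least $b-\rho$. If $b<\Lambda/2$, every $S\in\mathcal S$ satisfies

$$b-3\rho\le\mu(S)\le b+\rho.\tag{9}$$

Since $\kappa\le\rho$, the expected shortfall per pass is at most $(4+\Lambda/2)\rho$. By Hoeffding's inequality, the total rarely exceeds $\Lambda\beta$.

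If $b\ge\Lambda/2$, the default has gap at most $e^{1-\Lambda/2}$ and we are done. So assume $b<\Lambda/2$.

*Step 2 (genuine sessions).* Suppose $\nu'\le\nu$ passes remain when the default is reached. This number is determined before the level is drawn. Fix the level $\ell$ and a list $S\in W_\ell\setminus W_{\ell+1}$.

Let $Z=\sum_{k\in S}X_k/\tilde x_k$ for one pass. Erasures are rare, so its mean is $\mu(S)$. By Cauchy–Schwarz, $|X|\le8\Lambda$ and $u_k\ge\mu_k$,

$$\nu\,\mathbb EZ^2\le8\Lambda\nu\sum_{k\in S}\mu_k/\tilde x_k\le32\Lambda\nu U\le1056\beta^2 .$$

Also $0\le Z\le8\Lambda G/\kappa=24\beta p_\ell/(\Lambda\gamma)$.

By (9), the unclipped sum for $S$ has mean in $[-3\beta,\beta]$. Bernstein's inequality shows that it rarely reaches the upper clip. For nonnegative summands, a downward deviation $t$ has probability at most $\exp(-t^2/(2\nu\mathbb EZ^2))$. So it rarely reaches the lower clip either.

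The reset in step 5 of Algorithm 3 is also rare.

- If $\ell=I$, then (4) gives $\langle w,\hat g\rangle\le18\Lambda\beta$.
- If $\ell<I$, then $w\{S\in W_\ell:k\in S\}\le6p_\ell\tilde x_k$. So, without clipping, $\langle w,\hat g\rangle$ is a sum of $\nu'$ independent terms, each with range at most $48\Lambda$, and its mean is at most $3\beta$. It rarely exceeds $\Lambda^2\beta/2$. The expected effect of clipping is $O(T^{-20})$, so Markov's inequality covers the rest.

Let $r(w)=\mu(S^*)-\mathbb E_{S\sim w}\mu(S)$. Averaging over the level and using (4), we obtain, up to rare events,

$$\mathbb E[\hat g(S^*)-\langle w,\hat g\rangle]=\nu'r(w),\qquad\mathbb E\langle w,\hat g^2\rangle\lesssim\sum_\ell\frac{w(W_\ell)}{p_\ell}\beta^2\lesssim\beta^2 .$$

*Step 3 (fake sessions).* The score $\hat g(S^*)$ is zero unless the level of $S^*$ is drawn. It is then at least $-\Lambda\beta/p_\ell$, so $\mathbb E\hat g(S^*)\ge-\Lambda\beta$.

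The reset ensures $\langle w,\hat g\rangle\le\Lambda^2\beta$. The negative part of $\hat g$ has $w$-average at most $3\Lambda\beta$. Hence

$$\eta\langle w,\hat g^2\rangle\le\langle w,|\hat g|\rangle\lesssim\beta .$$

*Step 4 (summing).* Since $\eta|\hat g|\le1$, exponential weights satisfies

$$\sum\big(\hat g(S^*)-\langle w,\hat g\rangle\big)\le\frac{\ln|\mathcal S|}\eta+\eta\sum\langle w,\hat g^2\rangle .$$

Using $\ln|\mathcal S|\le d\ln K$ and Steps 2 and 3,

$$\mathbb E\sum_{\text{genuine}}\nu'r(w)\lesssim\frac{d\beta}\gamma+N\gamma\beta+m\beta\lesssim\sqrt{KT}+m\beta .$$

It remains to compare the lists played with $w$. For $\ell<I$ we have $p_\ell\pi_\ell\le w$, so these levels cost at most $I\,r(w)$ per pass. Level $I$ costs at most $4\rho\gamma$ by (9). The action $\star$ costs at most $(I+1)\rho\gamma$. The last two contributions total $\lesssim N\beta\gamma\lesssim\sqrt{KT}$. ∎

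## Appendix C. Proof of Theorem 4

**Instances.** Put

$$G'=\lfloor K/d\rfloor\ge2,\quad d'=\min\{d,G'\},\quad x=2+\ln(8m),\quad p=\frac1{4d},\quad\epsilon=\frac{\min\{1,\sqrt{d'/n}\}}{20x}.$$

Form $d$ disjoint groups of $G'$ items. Let $\theta$ pick one *special* item from each group, independently and uniformly. Special items have mean $p(1+\epsilon)$, and all other items have mean $p$.

Let $P_0$ be the law of the interaction when all means equal $p$ and all sessions are genuine. Under $P_0$, the record of lists and clicks is independent of $\theta$.

**Adversary.** Each of the first $m$ sessions is fake independently with probability $1/2$. Later sessions are genuine. Let $\mathcal L$ be the likelihood ratio of the current session's feedback so far, for instance $\theta$ against $P_0$.

While $\mathcal L$ has stayed at most $3/2$, a fake user shown $S$ replies $o$ with probability

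$$P_0(o\mid S)\,\frac{2-\mathcal L'}{2-\mathcal L},$$

where $\mathcal L'$ is the ratio after $o$. Afterwards it replies arbitrarily. These are valid probabilities, because $\mathbb E_0\mathcal L'=\mathcal L$ and $\mathcal L'\le(1+\epsilon)\mathcal L<2$.

Let $\mathcal E$ be the event that $\mathcal L\in[1/2,3/2]$ throughout each of the first $m$ sessions. On $\mathcal E$ the fake reply probabilities telescope. Relative to $P_0$, a session's record has density $\mathcal L/2$ jointly with being genuine and $(2-\mathcal L)/2$ jointly with being fake. These densities sum to $1$, and the first is at least $1/4$. Averaging over $\theta$,

$$\mathbb E_\theta\,\mathit{Reg}(T)\ge\frac14\sum_{t\le mn}\mathbb E_0[\mathbf 1_{\mathcal E}\operatorname{gap}_\theta(S_t)].\tag{10}$$

**The event $\mathcal E$ is likely.** Fix a session and condition on the record under $P_0$. The number of displays of special items, divided by $n$, is a sum of $d$ independent variables in $[0,1]$. Its mean is at most $d/d'$. So it exceeds $xd/d'$ with probability at most $e^{2-x}=1/(8m)$.

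Now condition on $\theta$ instead. Successive examinations of special items add i.i.d. increments $Z$ to $\ln\mathcal L$. They satisfy

$$|Z|\le\epsilon,\qquad\mathbb EZ^2\le2p\epsilon^2,\qquad\mathbb Ee^Z=1,$$

and hence $|\mathbb EZ|\le\mathbb EZ^2$. Over at most $xnd/d'$ increments, the total variance and the absolute drift are each at most $1/(800x)$.

By Bernstein's maximal inequality, the centered partial sums leave $[-0.3,0.3]$ with probability at most $2e^{-4x}\le1/(8m)$. If neither bad event occurs, $\mathcal L$ stays in $[1/2,3/2]$. A union bound over the $m$ sessions gives $P_0(\mathcal E)\ge3/4$.

**Regret.** A list with $j$ special items has gap at least

$$(d-j)\,p\epsilon\,(1-2p)^d\ge(d-j)\,p\epsilon/2 .$$

Under $P_0$ we have $\mathbb Ej\le d/G'\le d/2$, so $\mathbb E_0[\mathbf 1_{\mathcal E}(d-j)]\ge d/4$. Substituting into (10),

$$\mathbb E_\theta\,\mathit{Reg}(T)\ge\frac{mn\epsilon}{128}=\frac{m\min\{n,\sqrt{d'n}\}}{2560\,x}.$$

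Some $\theta$ attains this average, and $d'\ge\frac12\min\{d,K/d\}$. ∎
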